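# Local Superlinear Convergence of a Newton–Kurchatov-Type Method for Zygmund-Class Equations in $\mathbb R^m$ with a Differentiable Solution Branch

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equations $F(x)+G(x)=b$ in $\mathbb R^m$, where $F$ is continuously differentiable and $G$ is continuous with $\|G(x+d)+G(x-d)-2G(x)\|\le Z\|d\|$. The constant $Z$ is arbitrary, and $G$ may be non-Lipschitz and nowhere differentiable. We give a Newton–Kurchatov-type method that uses at most $4m+1$ values of $G$ per step. It converges locally and R-superlinearly to every solution lying on a branch of solutions that is differentiable at $b$. The derivative of the branch may be singular or zero. Consequently, for almost every $b$, the same conclusion holds at every solution of a monotone equation, and at every local minimizer in the gradient case, with no nondegeneracy assumption. The result fails for this method if $Z$ is replaced by any function of $\|d\|$ that tends to infinity as $d\to0$.

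**Keywords:** Local convergence, Newton–Kurchatov-type method, Nowhere differentiable equations, Superlinear convergence, Zygmund class

**2020 AMS:** 65H10, 49M15, 26B35, 26A27.

## 1. Introduction

We are concerned with approximating a solution $x^*$ of

$$H(x):=F(x)+G(x)=b, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^m$ is open, $F:\Omega\to\mathbb R^m$ is differentiable, and $G:\Omega\to\mathbb R^m$ is continuous. Kurchatov [3] replaced the derivative in Newton's method by a divided difference on two points placed symmetrically about the current iterate. For smooth equations this preserves quadratic convergence. Applied to $G$ alone, the idea gives

$$x_{n+1}=x_n-\big(F'(x_n)+[x_{n-1},2x_n-x_{n-1};G]\big)^{-1}(H(x_n)-b). \tag{1.2}$$

Hernández and Rubio [2] analyzed (1.2) in Banach spaces without assuming that $H'(x^*)$ exists. Argyros and George [1] enlarged the radius of convergence. Both analyses keep all the divided differences close to one fixed operator. Hence $G$ must be Lipschitz near $x^*$, its departure from differentiability must be small, and the rate obtained is linear. This leaves open how rough $G$ can be if the convergence is to remain fast.

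Superlinear convergence is known for semismooth and slantly differentiable equations [4, 5]. For secant and quasi-Newton methods it is known under differentiability at the solution, for scalar semismooth equations, and for special semismooth structures [6–8]. In all these results the operator is Lipschitz at least at the solution. The methods in [9, 10] go beyond locally Lipschitz maps, but they need generalized derivatives, and [10] also needs an approximate projection onto the graph. We know of no earlier superlinear convergence theorem that uses only values of $G$ and covers operators of Weierstrass type.

Our assumption on $G$ involves only Kurchatov's three nodes:

$$\|G(x+d)+G(x-d)-2G(x)\|\le Z\|d\|. \tag{1.3}$$

This defines the Zygmund class [11]. It contains all Lipschitz maps and the function $t\ln|t|$. It also contains the Weierstrass function $\sum_k2^{-k}\cos(2^kt)$, which has no finite derivative anywhere [12]. See [13] for the size of the set where a Zygmund function has bounded divided differences. Our analysis allows them to be unbounded at the solution.

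For an orthonormal basis $V=(v_1,\dots,v_m)$ and $h>0$, define a matrix by

$$K_V(x,h;G)\,v_i=\frac{G(x+hv_i)-G(x-hv_i)}{2h},\qquad i=1,\dots,m.$$

Write $K_I$ when $V$ is the standard basis. Let $V(x,h)$ be any orthonormal basis that $K_I(x,h;G)$ maps to mutually orthogonal vectors, that is, a basis of right singular vectors. Put

$$M(x,h)=F'(x)+K_{V(x,h)}(x,h;G).$$

Given $x_{-1},x_0$, we study the method

$$\begin{aligned}h_n&=\max\{\|x_n-x_{n-1}\|,\ \|H(x_n)-b\|\},\\ x_{n+1}&=x_n-M(x_n,h_n)^{-1}(H(x_n)-b),\end{aligned} \tag{1.4}$$

which stops if $H(x_n)=b$. A step uses at most $4m+1$ values of $G$. If $G(x)=(g_i(x_i))_i$ is a superposition operator, we may take $V=I$. Then (1.4) is (1.2) with the nodes $x_n\pm h_n(1,\dots,1)$, and three values of $G$ suffice.

Assume that $F$ is continuously differentiable and that $G$ satisfies (1.3). We prove the following.

(a) Method (1.4) converges locally and R-superlinearly whenever the *solution* is differentiable as a function of the right-hand side, along one branch (Theorem 2.5). No smallness of $Z$ is needed. Invertibility of the matrices and local uniqueness of the solution are conclusions.

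(b) For almost every $b$, this convergence holds at every solution of a monotone equation, at every local minimizer of a possibly nonconvex potential, and at every solution with a local error bound (Theorem 3.2). If $F'$ is also locally Hölder continuous, accuracy $\varepsilon$ takes $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ steps.

(c) Condition (1.3) is sharp for the method. If $Z$ may grow to infinity as $d\to0$, however slowly, there is a monotone scalar equation for which, for almost every $b\in(0,1)$, cycles accumulate at the solution (Proposition 4.2). For Hölder exponents below one, no deterministic method based on function values can guarantee superlinear convergence (Proposition 4.3).

Unlike [1, 2], we work in finite dimension, and we do not give an explicit radius.

Several ingredients are borrowed. Lemma 2.1 is a version of a classical estimate for Zygmund functions [11]. The square function in Lemma 3.1 is Dorronsoro's [15]. Rotating to principal axes is familiar from Brent's minimization algorithm [14], and working with the graph of the operator is the viewpoint of [10]. The main new step is Lemma 2.2, which passes from one branch of solutions to all points near $x^*$.

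Section 2 gives the local convergence analysis, and Section 3 treats almost every right-hand side. Section 4 contains the examples and the sharpness results.

Norms are Euclidean. We write $B(x,\rho)$ and $\overline B(x,\rho)$ for open and closed balls, and $\Gamma=\{(x,H(x)):x\in\Omega\}\subset\mathbb R^{2m}$ for the graph of $H$.

## 2. Local convergence analysis

The analysis rests on the following conditions.

$(C_1)$ $F$ is continuously differentiable on $\Omega$.

$(C_2)$ $G$ is continuous, and (1.3) holds whenever the segment from $x-d$ to $x+d$ lies in $\Omega$.

$(C_3)$ $H(x^*)=b$, and for some $\beta\ge1$,

$$\theta(R):=\min_{\|T\|\le\beta}\ \max_{\|y\|\le R}\ \frac{\operatorname{dist}\big((x^*+Ty,\ b+y),\Gamma\big)}{R}\longrightarrow0\qquad(R\to0).$$

Here $T$ ranges over $m\times m$ matrices.

Condition $(C_3)$ holds if there is a map $\Phi$, defined near $b$ and differentiable at $b$, with $\Phi(b)=x^*$ and $H(\Phi(b'))=b'$. Indeed, take $T=\Phi'(b)$. It also holds if $H'(x^*)$ exists and is invertible, with $T=H'(x^*)^{-1}$. The new cases include those with singular $T$. The definition gives

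$$\theta(R)\le2\theta(2^{-k})\qquad(2^{-k-1}<R\le2^{-k}). \tag{2.1}$$

Fix $\rho\in(0,1]$ with $\overline B(x^*,\rho)\subset\Omega$, and let $\nu$ be the modulus of continuity of $F'$ on this ball. Since $F$ is Lipschitz there, we may enlarge $Z$ so that both $G$ and $H$ satisfy (1.3) on the ball. The letter $C$ denotes constants depending only on $m$, $Z$, $\beta$ and the maximum of $\|F'\|$ on the ball.

We begin with a substitute for Taylor's formula.

**Lemma 2.1.** *Let $f$ be continuous and satisfy (1.3) on $\overline B(x,R)$. Let $0<h\le R$, and let $K=K_V(x,h;f)$ for any orthonormal basis $V$. Then, for $0<\|d\|\le R$,*

$$\|f(x+d)-f(x)-Kd\|\le Z\|d\|\Big(2m+\Big|\ln\frac{\|d\|}{h}\Big|\Big).$$

*In particular, the matrices belonging to two bases differ by at most $4mZ$ in norm.*

*Proof.* We may assume $x=0$ and $f(0)=0$. For $\|u\|\le R$, put $\phi(t)=f(tu)-tf(u)$ on $[0,1]$, so that $\phi(0)=\phi(1)=0$. Take the second difference at a maximum point $t_0$ of $\|\phi\|$, with step $\min\{t_0,1-t_0\}$. This gives $2\max\|\phi\|\le\max\|\phi\|+Z\|u\|/2$, so

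$$\|\phi(t)\|\le Z\|u\|/2. \tag{2.2}$$

For $0<t\le1/2$, (1.3) gives $\|\phi(t)/t-\phi(2t)/(2t)\|\le Z\|u\|/2$. Double $t$ until it lies in $(1/2,1]$ and use (2.2). We obtain

$$\|f(tu)/t-f(u)\|\le Z\|u\|\,(1+\ln(1/t))\qquad(0<t\le1). \tag{2.3}$$

Now let $\|u\|=h$, and let $u_i$ be the component of $u$ along $v_i$. If $p\perp q$ and $\|p+q\|\le h$, comparison with $2f((p+q)/2)$ gives $\|f(p+q)-f(p)-f(q)\|\le Zh$. Hence $\|f(u)-\sum_if(u_i)\|\le(m-1)Zh$.

Also $\|f(\pm hv_i)\mp hKv_i\|\le Zh/2$, so (2.2) gives $\|f(u_i)-Ku_i\|\le Zh$. Therefore

$$\|f(u)-Ku\|\le(2m-1)Zh.$$

Take $u=hd/\|d\|$, and apply (2.3) to the longer of $u$ and $d$. This proves the estimate. The last assertion follows by taking $\|d\|=h$. $\square$

Condition $(C_3)$ says that a plane is close to the graph. The next lemma reverses this. Its constants do not depend on the size of the divided differences.

**Lemma 2.2.** *Assume $(C_1)$, $(C_2)$ and $H(x^*)=b$. There is $\varepsilon_0\in(0,1/4]$, depending only on $m,Z,\beta$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<3r\le\varepsilon^2\rho$ and $\|T\|\le\beta$, and suppose that*

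$$\operatorname{dist}\big((x^*+Ty,b+y),\Gamma\big)<\varepsilon r\qquad\text{for all }\|y\|\le r/\varepsilon .$$

*Then, for all $z\in\overline B(x^*,r)$,*

$$\|z-x^*-T(H(z)-b)\|\le\sqrt\varepsilon\,\big(r+\|H(z)-b\|\big).$$

*Proof.* Replacing $H$ by $z\mapsto(H(x^*+rz)-b)/r$ preserves $Z$. So assume $x^*=b=0$ and $r=1$, with (1.3) valid on $\overline B(0,3\varepsilon^{-2})$. Put $L=\ln(1/\varepsilon)$. We write $a\lesssim a'$ if $a\le CL^Ca'$, with $C$ depending only on $m,Z,\beta$.

*Step 1. Removing the large linear part.* Let $K=K_I(0,1;H)$ and $\varphi(z)=H(z)-Kz$. Then $\varphi$ satisfies (1.3), and Lemma 2.1 gives $\|\varphi\|\le CL\varepsilon^{-2}$ on $\overline B(0,3\varepsilon^{-2})$.

Let $z,z'\in\overline B(0,\varepsilon^{-2})$ and $t=\|z-z'\|>0$. Then $\|K_I(z,2\varepsilon^{-2};\varphi)\|\le CL$. A second application of Lemma 2.1 gives

$$\|\varphi(z)-\varphi(z')\|\le Ct\big(L+\ln(2\varepsilon^{-2}/t)\big)\lesssim t+\varepsilon. \tag{2.4}$$

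After separate orthogonal changes of coordinates in the domain and the range, $K=\operatorname{diag}(\sigma_i)$ with $\sigma_i\ge0$. Define

$$Q=\operatorname{diag}\big(\min\{1+\sigma_i,\ 1/\varepsilon\}\big).$$

Then $\|Q\|\le1/\varepsilon$ and $\|Q^{-1}\|\le1$. Moreover,

$$\|Qz\|\le\|z\|+\|Kz\|,\qquad \|Q^{-1}y\|\le\|(I+K)^{-1}y\|+\varepsilon\|y\|.$$

Both $(I+K)^{-1}$ and $(I+K)^{-1}K$ have norm at most one. So (2.4) yields, on $\overline B(0,\varepsilon^{-2})$,

$$\|Qz\|\lesssim\|z\|+\|H(z)\|+\varepsilon, \tag{2.5}$$

$$\|Q^{-1}(H(z)-H(z'))\|\lesssim\|z-z'\|+\varepsilon+\varepsilon\|H(z)-H(z')\|. \tag{2.6}$$

*Step 2. Comparing $T$ with $Q^{-1}$.* Obtain $W$ from $T$ by raising to $\varepsilon$ every singular value smaller than $\varepsilon$. Then $\|W-T\|\le\varepsilon$ and $\|Wy\|\ge\varepsilon\|y\|$. By hypothesis, for each $\|y\|\le1/\varepsilon$ there is $\xi$ with

$$\|\xi-Wy\|\le\varepsilon(1+\|y\|),\qquad\|H(\xi)-y\|\le\varepsilon. \tag{2.7}$$

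If $\varepsilon_0$ is small, then $\|\xi\|\le\varepsilon^{-2}$. For a unit vector $y$, (2.5) and (2.6) with $z'=0$ give

$$\|QWy\|\le\|Q\xi\|+2\lesssim1,$$

$$\|Q^{-1}y\|\le\|Q^{-1}H(\xi)\|+\varepsilon\lesssim\|\xi\|+\varepsilon\lesssim\|Wy\|.$$

Thus $\|QW\|\lesssim1$ and $\|Q^{-1}W^{-1}\|\lesssim1$. The determinants of these two matrices are reciprocal, so each determinant has a reciprocal of size $\lesssim1$. By Cramer's rule, the inverse matrices satisfy

$$\|W^{-1}Q^{-1}\|\lesssim1,\qquad\|WQ\|\lesssim1. \tag{2.8}$$

*Step 3. Conclusion.* Let $\|z\|\le1$, $a=1+\|H(z)\|$ and $y=W^{-1}z$. By (2.8) and (2.5), $\|y\|\lesssim\|Qz\|\lesssim a$. We claim that

$$\|Q^{-1}(y-H(z))\|\lesssim\varepsilon a. \tag{2.9}$$

If $\|y\|\le1/\varepsilon$, choose $\xi$ as in (2.7). Then $\|\xi-z\|\lesssim\varepsilon a$ and $\|H(\xi)-H(z)\|\lesssim a$. So (2.6) and (2.7) give (2.9).

If $\|y\|>1/\varepsilon$, then $1\lesssim\varepsilon a$. We have $\|Q^{-1}y\|=\|Q^{-1}W^{-1}z\|\lesssim1$, and (2.6) gives $\|Q^{-1}H(z)\|\lesssim1+\varepsilon a$. So (2.9) holds in this case too.

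Multiplying the vector in (2.9) by $WQ$ gives $\|z-WH(z)\|\lesssim\varepsilon a$. Hence $\|z-TH(z)\|\le CL^C\varepsilon a$. This is at most $\sqrt\varepsilon\,a$ if $\varepsilon_0$ is small. $\square$

For $0<r\le\rho$ define

$$\delta(r)=\min_{\|T\|\le\beta}\ \max_{z\in\overline B(x^*,r)}\frac{\|z-x^*-T(H(z)-b)\|}{r+\|H(z)-b\|}.$$

By Lemma 2.2,

$$\delta(r)\le\sqrt\varepsilon\quad\text{if}\quad\varepsilon\le\varepsilon_0,\quad3r\le\varepsilon^2\rho,\quad\theta(r/\varepsilon)<\varepsilon^2. \tag{2.10}$$

In particular, $(C_3)$ implies $\delta(r)\to0$ as $r\to0$. Local uniqueness follows.

**Proposition 2.3.** *Assume $(C_1)$–$(C_3)$. For all $z$ in some ball about $x^*$,*

$$\|z-x^*\|\le(2\beta+1)\|H(z)-b\|. \tag{2.11}$$

*Hence $x^*$ is the only solution of (1.1) in that ball.*

*Proof.* If $r=\|z-x^*\|>0$ and $\delta(r)\le1/2$, then $r\le\beta\|H(z)-b\|+\frac12(r+\|H(z)-b\|)$. $\square$

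Next we analyze one step. Put $\kappa=2\beta+2$ and $\eta(h)=\delta(\kappa h)+\nu(h)$, so that $\eta(h)\to0$ as $h\to0$.

**Lemma 2.4.** *Assume $(C_1)$–$(C_3)$. There is $\bar h>0$ with the following property. Let $0<h\le\bar h$, $\|H(x)-b\|\le h$ and $\|x-x^*\|\le(2\beta+1)h$. Then $M=M(x,h)$ is invertible and $\|M^{-1}\|\le2\beta+1$. The point $x^+=x-M^{-1}(H(x)-b)$ satisfies*

$$\|x^+-x^*\|\le C\eta(h)\,h, \tag{2.12}$$

$$\max\{\|x^+-x\|,\|H(x^+)-b\|\}\le C\sqrt{h\,\|x^+-x\|}. \tag{2.13}$$

*Proof.* Assume $x^*=b=0$ and $\bar h\le\rho/(2\kappa)$. Let $T$ attain the minimum defining $\delta(\kappa h)$. Put $V=V(x,h)$, $J=K_V(x,h;H)$ and $K=K_I(x,h;G)$. By $(C_1)$ and Lemma 2.1,

$$\|J-M\|\le\sqrt m\,\nu(h),\qquad\|J-K\|\le C,\qquad\|M-K\|\le C.$$

The nodes $x\pm hv_i$ lie in $\overline B(0,\kappa h)$, and (1.3) gives

$$\|H(x\pm hv_i)\|\le h\,(1+Z/2+\|Jv_i\|).$$

Apply the definition of $\delta(\kappa h)$ at both nodes, subtract, and divide by $2h$. We get $\|v_i-TJv_i\|\le C\delta(\kappa h)(1+\|Jv_i\|)$, and hence

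$$\|v_i-TMv_i\|\le C\eta(h)(1+\|Kv_i\|).$$

Let $v=\sum_it_iv_i$. Both families $(v_i)$ and $(Kv_i)$ are orthogonal, so $|t_i|\le\|v\|$ and $|t_i|\,\|Kv_i\|\le\|Kv\|$. This is the only place where the choice of $V$ is used. Summing over $i$ gives

$$\|v-TMv\|\le C\eta(h)\,(\|v\|+\|Mv\|). \tag{2.14}$$

Choose $\bar h$ so that $C\eta(h)\le1/2$ in (2.14). Then $\|v\|\le(2\beta+1)\|Mv\|$, which proves invertibility and the bound on $M^{-1}$. Substituting $v=M^{-1}y$ in (2.14) gives $\|M^{-1}-T\|\le C\eta(h)$. Now (2.12) follows from

$$x^+=(x-TH(x))+(T-M^{-1})H(x).$$

Finally, let $d=x^+-x$, so that $\|d\|\le(2\beta+1)h$. We have

$$H(x^+)=\big(H(x+d)-H(x)-Jd\big)+(J-M)d.$$

For $d\ne0$, Lemma 2.1 bounds the norm of this by $C\|d\|(1+|\ln(\|d\|/h)|)$. Since $t(1+|\ln t|)\le C\sqrt t$ on $(0,2\beta+1]$, (2.13) follows. The case $d=0$ is trivial. $\square$

A small error need not mean a small residual, because $H$ need not be Lipschitz. However, two consecutive small errors give a short step, and by (2.13) a short step gives a small residual. This leads to the main result.

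**Theorem 2.5.** *Assume $(C_1)$–$(C_3)$. There is $r>0$ such that method (1.4) is well defined for all $x_{-1},x_0\in B(x^*,r)$. It either stops at $x^*$ or satisfies*

$$\|x_n-x^*\|\le(2\beta+1)h_n,\qquad h_{n+2}\le\tfrac12h_n,\qquad\lim_{n\to\infty}\frac{h_{n+2}}{h_n}=0.$$

*In particular, the errors and the residuals tend to zero R-superlinearly.*

*Suppose in addition that $F'$ is Hölder continuous near $x^*$ and that, for some $p\ge1$,*

$$\sum_{k\ge0}\theta(2^{-k})^p<\infty. \tag{2.15}$$

*Then $h_n\le c^n\,n^{-n/(16p)}$ for all $n\ge1$, with $c$ independent of $n$.*

*Proof.* Decrease $\bar h$ so that every point $x^+$ produced by Lemma 2.4 lies in the ball where (2.11) holds. Call $n$ admissible if $h_n\le\bar h$ and $x_n$ satisfies (2.11). Lemma 2.4 then applies to $(x_n,h_n)$. It shows that $x_{n+1}$ exists and satisfies (2.11), and that $h_{n+1}\le C_1h_n$ for a constant $C_1\ge1$.

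If $n$ is admissible and $h_n\le\bar h/C_1$, then $n+1$ is admissible. By (2.13) and (2.12),

$$h_{n+2}\le C\sqrt{h_{n+1}\big(\|x_{n+2}-x^*\|+\|x_{n+1}-x^*\|\big)}\le C_2\sqrt{\eta(h_n)+\eta(h_{n+1})}\;h_n. \tag{2.16}$$

Choose $h_*\in(0,\bar h/C_1]$ with $C_2\sqrt{2\eta(h)}\le1/2$ for all $h\le C_1h_*$. Choose $r$ so that (2.11) holds on $B(x^*,r)$ and $h_0\le h_*/C_1$. Then $h_0,h_1\le h_*$. By induction, every index is admissible, $h_n\le h_*$ and $h_{n+2}\le h_n/2$.

If the method stops, it stops at $x^*$, by (2.11). Otherwise $h_n\to0$, and (2.16) gives $h_{n+2}/h_n\to0$. This proves the first part.

For the second part, let $0<\varepsilon\le\varepsilon_0$. Since $h_n=O(2^{-n/2})$, only $O(\ln(1/\varepsilon))$ indices satisfy $\nu(h_n)>\sqrt\varepsilon$ or $3\kappa h_n>\varepsilon^2\rho$. Every interval $(t,2t]$ contains $h_n$ for at most two indices $n$. So, by (2.1) and (2.15), only $O(\varepsilon^{-2p})$ of the remaining indices satisfy $\theta(\kappa h_n/\varepsilon)\ge\varepsilon^2$. For all other indices, (2.10) gives $\eta(h_n)\le2\sqrt\varepsilon$.

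Put $q_n=h_{n+2}/h_n$. By (2.16), $q_n\le2C_2\varepsilon^{1/4}$ with $O(\varepsilon^{-2p})$ exceptions. Hence there is $c_1$ with

$$\#\{n:q_n>t\}\le c_1t^{-8p}\qquad(t>0).$$

The $j$-th largest $q_n$ is therefore at most $(c_1/j)^{1/(8p)}$. With $N=\lfloor n/2\rfloor$, we get $h_n\le h_*(c_1^N/N!)^{1/(8p)}$. Stirling's formula gives the stated bound. $\square$

## 3. Convergence for almost every right-hand side

Rademacher's theorem cannot be applied to $H$, which may be nowhere differentiable. We work instead with branches of its inverse.

**Lemma 3.1.** *Let $\Sigma\subseteq\Omega$, and suppose that $\|x-x'\|\le\Lambda\|H(x)-H(x')\|$ for all $x,x'\in\Sigma$. For almost every $b\in H(\Sigma)$, the solution $x^*\in\Sigma$ of (1.1) satisfies $(C_3)$, and (2.15) holds with $p=m+2$.*

*Proof.* By a countable decomposition, we may assume that $E=H(\Sigma)$ is bounded. Extend $(H|_\Sigma)^{-1}$ to a Lipschitz map $\Phi$ on $\mathbb R^m$. Choose a compactly supported Lipschitz map $f:\mathbb R^m\to\mathbb R^{m+1}$ that equals $(\Phi,\operatorname{dist}(\cdot,E))$ within distance one of $E$. Let $\beta\ge1$ be a Lipschitz constant for both $f$ and $\Phi$.

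Let $D_R$ be the convolution of $Df$ with the Gaussian density of covariance $R^2I$, so that $\|D_R\|\le\beta$. For $\|y\|\le1$ put

$$e_R(b,y)=\frac{f(b+Ry)-f(b)}{R}-D_R(b)y.$$

As a function of $b$, this is obtained from $f$ by the Fourier multiplier

$$R^{-1}\big(e^{iR\zeta\cdot y}-1-iR(\zeta\cdot y)e^{-R^2\|\zeta\|^2/2}\big).$$

Its modulus is at most $C\|\zeta\|\min\{R\|\zeta\|,(R\|\zeta\|)^{-1}\}$. By Plancherel's theorem,

$$\sum_{k\ge0}\int_{\mathbb R^m}\int_{\|y\|\le1}\|e_{2^{-k}}(b,y)\|^2\,dy\,db\le C\|Df\|_{L^2}^2<\infty.$$

Let $\mu_R(b)=\max_{\|y\|\le1}\|e_R(b,y)\|$, which is at most $2\beta$. The map $e_R(b,\cdot)$ is $2\beta$-Lipschitz. So its norm is at least $\mu_R(b)/2$ on a subset of the unit ball of volume at least $\mu_R(b)^m/C$. Consequently,

$$\sum_k\mu_{2^{-k}}(b)^{m+2}<\infty\qquad\text{for almost every }b.$$

Now let $b\in E$, $R\le1$ and $\|y\|\le R$. Adding the last components of $e_R(b,y/R)$ and $e_R(b,-y/R)$ gives $\operatorname{dist}(b+y,E)\le2\mu_R(b)R$. Hence $(\Phi(b+y),b+y)$ lies within $2(1+\beta)\mu_R(b)R$ of $\Gamma$.

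Let $T$ consist of the first $m$ rows of $D_R(b)$. Then $\|\Phi(b+y)-x^*-Ty\|\le\mu_R(b)R$. Thus $\theta(R)\le(2\beta+3)\mu_R(b)$. This proves (2.15), and $(C_3)$ follows from (2.1). $\square$

We shall use two published theorems.

* **Mignot [16]; see also [17].** Let $\mathcal T:\mathbb R^m\rightrightarrows\mathbb R^m$ be maximal monotone. For almost every $b$ in its domain, $\mathcal T(b)$ is a single point $x$, and there is a matrix $T$ with $x'=x+T(b'-b)+o(\|b'-b\|)$ as $b'\to b$, uniformly over $x'\in\mathcal T(b')$.
* **Chabrillac and Crouzeix [18].** A real function on $\mathbb R^m$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.

**Theorem 3.2.** *Assume $(C_1)$ and $(C_2)$. For every $b$ outside a set of Lebesgue measure zero, method (1.4) converges locally and R-superlinearly to each of the following solutions $x^*$ of (1.1):*

(a) *every solution with a local error bound, meaning that $\|x-x^*\|\le c\|H(x)-b\|$ for some $c$ and all $x$ near $x^*$;*

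(b) *every solution, if $H$ is monotone, meaning that $\langle H(x)-H(x'),x-x'\rangle\ge0$ on $\Omega$;*

(c) *every local minimizer of $\Psi(x)-\langle b,x\rangle$, if $H=\nabla\Psi$;*

(d) *the componentwise least solution, which exists for all $b$, if $\Omega=\mathbb R^m$, $F(x)=Ax$ with a nonsingular M-matrix $A$, and $G(x)=(g_i(x_i))_i$ is bounded.*

*These solutions satisfy $(C_3)$. If $F'$ is locally Hölder continuous, then also $\|x_n-x^*\|\le c^n n^{-n/(16(m+2))}$ for $n\ge1$, with $c$ independent of $n$.*

*Proof.* For $\Sigma\subseteq\Omega$, call $x\in\Sigma$ *stable in $\Sigma$* if, for some integer $j\ge1$,

$$\|x'-x\|\le j\|H(x')-H(x)\|\qquad\text{for all }x'\in\Sigma\cap B(x,1/j).$$

Split the points with a given $j$ into countably many sets of diameter less than $1/j$. Lemma 3.1 applies to each set. Hence, for almost every $b$, every solution that is stable in $\Sigma$ satisfies $(C_3)$ and (2.15) with $p=m+2$, and Theorem 2.5 applies to it. Taking $\Sigma=\Omega$ proves (a).

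Suppose that $H$ is monotone on a set $\Sigma$. Extend the relation $\{(H(x),x):x\in\Sigma\}$ to a maximal monotone one. By Mignot's theorem and the continuity of $H$, for almost every $b$ every solution in $\Sigma$ is stable in $\Sigma$. Taking $\Sigma=\Omega$ proves (b).

For (c), let $D\subseteq\Omega$ be an open ball with rational center and radius. Let $\Sigma_D$ consist of the points $x\in D$ that minimize $\Psi-\langle H(x),\cdot\rangle$ over $D$. Adding the two minimizing inequalities for $x,x'\in\Sigma_D$ shows that $H$ is monotone on $\Sigma_D$. Every local minimizer in (c) lies in one of these countably many sets, so the preceding paragraph applies.

For (d), recall that $A$ has nonpositive off-diagonal entries and that $A^{-1}\ge0$. Let $\mathbf 1=(1,\dots,1)$, and let $a$ bound all the $|g_i|$. The closed set $U_b=\{x:H(x)\ge b\}$ contains $A^{-1}(b+a\mathbf 1)$ and is bounded below by $A^{-1}(b-a\mathbf 1)$. It is closed under componentwise minima. Therefore a minimizer of $\sum_ix_i$ over $U_b$ exists and is the least element $\Phi(b)$ of $U_b$.

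If $H_i(\Phi(b))>b_i$, we could decrease the $i$-th coordinate slightly and remain in $U_b$. So $\Phi(b)$ is a solution, and it is the least one. Since $U_b$ shrinks as $b$ increases, each component of $\Phi$ is nondecreasing in each variable. Hence $\Phi$ is differentiable almost everywhere. At each point $b$ of differentiability, $\Phi(b)$ is stable in $\Sigma=\Phi(\mathbb R^m)$. $\square$

**Remark 3.3.** By Proposition 2.3 and Theorem 3.2(a), for almost every $b$ condition $(C_3)$ is equivalent to a local error bound.

**Remark 3.4.** The inequality $h_{n+2}\le h_n/2$ can be tested during the computation, so the radius need not be known. Let $H$ be monotone on $\mathbb R^m$, and let $b$ be as in Theorem 3.2. Take any sequence $z_k$ that has a solution as a cluster point. Start (1.4) from $x_{-1}=x_0=z_k$, and pass to $z_{k+1}$ whenever a step is undefined or the test fails. By Theorem 2.5, some run is never abandoned. That run either stops or is a Cauchy sequence whose limit is a solution. In the second case Theorem 2.5 applies to its tail, so it converges R-superlinearly.

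## 4. Examples

**Example 4.1.** Let $w(t)=\sum_{k\ge0}2^{-k}\cos(2^kt)$. Then

$$|w(t+h)+w(t-h)-2w(t)|\le\sum_k2^{-k}\min\{4,4^kh^2\}=O(|h|),$$

so $w$ satisfies (1.3). By Hardy's theorem [12], it has no finite derivative at any point. Consider

$$H(x)=Ax+\lambda\,\big(w(x_1),\dots,w(x_m)\big)^T=b,$$

where $\lambda\ne0$ is arbitrary and $A$ is symmetric positive definite. This includes the standard discretization of the Dirichlet problem $-u''+\lambda w(u)=f$.

Here $H=\nabla\Psi$, where $\Psi$ differs from $\frac12\langle Ax,x\rangle$ by a bounded function. So $\Psi-\langle b,\cdot\rangle$ has a global minimizer $\Phi(b)$ for every $b$. By Theorem 3.2(c), for almost every $b$ method (1.4) converges locally and R-superlinearly to every local minimizer. It uses three values of $G$ per step.

For almost every $b$, the operator is not even Lipschitz at the point $x^*=\Phi(b)$. Indeed, $\Phi$ is monotone, so $T=\Phi'(b)$ exists for almost every $b$. If $\|H(z)-b\|=O(\|z-x^*\|)$, Lemma 2.2 would give

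$$z-x^*=T(H(z)-b)+o(\|z-x^*\|).$$

Then $T$ would be onto and $H$ would be differentiable at $x^*$, contrary to Hardy's theorem. Thus the results of [1, 2, 4–8] do not apply at these solutions, however small $\lambda$ is.

Some structure, such as that in Theorem 3.2, is needed to obtain $(C_3)$. For the shear $H(x)=(x_1,x_2+w(x_1))$, the bound (2.11) would make $w$ Lipschitz at the point $b_1$. By the theorems of Stepanov and Hardy, this happens only for $b_1$ in a null set.

We now turn to sharpness. Fix positions $1\le k_1<k_2<\cdots$ with $k_{j+1}\ge k_j+2$, and digits $a_j\in\{0,\dots,15\}$. Consider a random number in $[0,1]$ whose base-16 digit in position $k_j$ is $a_j$, and whose other digits are independent and uniform. Let $G$ be its distribution function. It is continuous and nondecreasing.

Call $[i16^{-k},(i+1)16^{-k}]$ an interval of generation $k$. Its mass is either $0$ or $16^{j(k)-k}$, where $j(k)=\#\{j:k_j\le k\}$. Hence

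$$0\le G(x+t)-G(x)\le2\cdot16^{\,j(k)-k}\qquad(16^{-k-1}<t\le16^{-k}). \tag{4.1}$$

If $b\in(0,1)$ has no terminating base-16 expansion, then $G(x)=b$ has a unique solution $x^*$. Its digits are those of $b$, with the $a_j$ inserted in the positions $k_j$.

**Proposition 4.2.** *Let $\psi:(0,1]\to[1,\infty)$ satisfy $\psi(t)\to\infty$ as $t\to0$. There is a continuous nondecreasing $G:\mathbb R\to[0,1]$ with*

$$|G(x+t)+G(x-t)-2G(x)|\le32\,t\,\psi(t)\qquad(0<t\le1)$$

*and with the following property. For almost every $b\in(0,1)$, the equation $G(x)=b$ has a unique solution, and every neighborhood of it contains a cycle of period two of method (1.4) with $F=0$.*

*Proof.* Take all $a_j=0$. Choose the positions so that $k_{j+1}\ge k_j+j+4$ and $\psi(t)\ge16^j$ for $t\le16^{-k_j}$. By (4.1), every increment over a length $t$ lies in $[0,32t\psi(t)]$. This gives the bound on second differences.

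For almost every $b$, there are infinitely many $j\ge2$ such that the digits of $x^*$ in positions $k_j+1$ and $k_{j+1}+1$ both equal $4$. Fix such a $j$. Put $\sigma=16^j$ and $\ell=16^{1-k_{j+1}}$, and let $I$ be the interval of generation $k_j$ containing $x^*$. The distance from $x^*$ to the ends of $I$ is at least $|I|/4$, whereas $\sigma\ell\le16^{-3}|I|$. So all nodes used below lie in $I$.

The interval $I$ consists of cells of length $\ell$. Each has mass $\sigma\ell$, concentrated in its first sixteenth. Thus $G(x)-\sigma x$ oscillates by at most $\sigma\ell$ on $I$. If $x\pm h\in I$ and $h\ge\sigma\ell/8$, it follows that

$$M(x,h)=\sigma(1+\tau),\qquad|\tau|\le4/\sigma\le1/64. \tag{4.2}$$

Let $c$ be the left end of the cell containing $x^*$. Then $b-G(c)=\vartheta\sigma\ell$ with $\vartheta\in[4/16,5/16]$, and $G=G(c)$ on $[c-15\ell/16,c]$. Define

$$\mathcal N(x)=x-\frac{G(x)-b}{M(x,|G(x)-b|)}.$$

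Let $J\subset[c,c+\ell/16]$ be the closed interval on which $\sigma\ell/8\le G-b\le\sigma\ell/2$. For $x\in J$, (4.2) gives $x-\mathcal N(x)\in[\ell/9,2\ell/3]$. Hence $\mathcal N(x)$ lies in the interval where $G=G(c)$. Applying (4.2) again gives

$$\mathcal N(\mathcal N(x))-\mathcal N(x)\in[\ell/5,\ell/3].$$

At the left end of $J$ we have $x-\mathcal N(x)<\ell/5$. At the right end we have $x-\mathcal N(x)>\ell/3$. By continuity, $\mathcal N(\mathcal N(x))=x$ for some $x\in J$.

At both $x$ and $\mathcal N(x)$ the residual has size at least $\sigma\ell/8$, which exceeds their distance. So (1.4), started from $x_{-1}=\mathcal N(x)$ and $x_0=x$, has $h_n=|G(x_n)-b|$ and alternates between these two points. Both lie within $\ell$ of $x^*$, and $\ell\to0$ as $j\to\infty$. $\square$

In Hölder classes, the obstruction applies to every deterministic method. The use of random distribution functions to study the cost of zero finding goes back at least to [19].

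**Proposition 4.3.** *Let $0<\alpha<1$. Consider any method that chooses $z_N\in\mathbb R$ as a Borel function of $b$ and $G(z_1),\dots,G(z_{N-1})$. There is a nondecreasing $\alpha$-Hölder function $G$ such that, for almost every $b\in(0,1)$, the equation $G(x)=b$ has a unique solution $x^*$ and*

$$\liminf_{N\to\infty}|z_N-x^*|^{1/N}>0.$$

*Proof.* Take $k_j=qj$, where $q\ge2$ is an integer with $1-1/q\ge\alpha$. By (4.1), $|G(x)-G(x')|\le32|x-x'|^\alpha$. Choose the $a_j$ independently and uniformly at random, and fix $b$.

For $z\in[0,1)$, let $i(z)$ be the first $j$ for which the digit of $z$ in position $k_j$ differs from $a_j$. For other $z$, put $i(z)=0$. When $i(z)$ is finite, $G(z)$ is determined by $z$ and $a_1,\dots,a_{i(z)}$, and it is an integer multiple of $16^{-q\,i(z)}$.

Put $i_0=0$ and $i_N=\max_{n\le N}i(z_n)$. By induction, $i_N$ is an almost surely finite stopping time for $(a_j)$, and the digits $a_1,\dots,a_{i_N}$ determine $z_{N+1}$. Conditionally on these digits, the event $i_{N+1}-i_N>s$ has probability at most $16^{-s}$ for each integer $s\ge0$.

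The conditional mean of $2^{i_{N+1}-i_N}$ is therefore less than $3$. So $\mathbb P(i_N>2N)\le(3/4)^N$, and almost surely $i_N\le2N$ for all large $N$.

By the Borel–Cantelli lemma, almost every $b$ is at distance at least $16^{-2k}$ from the multiples of $16^{-k}$, for all large $k$. For such $b$, almost surely,

$$32|z_N-x^*|^\alpha\ge|G(z_N)-b|\ge16^{-4qN}\qquad\text{for all large }N.$$

By Fubini's theorem, almost every choice of $(a_j)$ gives the required $G$. $\square$
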